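# The cost of superlinear convergence at singular zeros with large rank defects

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ be an isolated zero of a smooth system $F(x)=0$ in $\mathbb R^n$. Suppose that its rank defect is at most $r<n$ and that it becomes regular after at most $\kappa$ steps of determinantal deflation. If $F$ is accessible only through evaluations, $\kappa\ge3$ and $r\ge C\kappa$, then the worst-case number of evaluations needed to double the number of correct digits lies between $(r/\kappa)^{c\kappa}$ and $n+(r/\kappa)^{2\kappa}$. Here $c,C>0$ are absolute constants. The upper bound uses function values and a sufficiently small rank tolerance. The lower bound allows unlimited memory and arithmetic, and lets each evaluation return all derivatives of order less than $\kappa/2$. It holds for deterministic methods on analytic systems whose zero has finite, though very large, multiplicity. It also holds for randomized methods on $C^\infty$ systems. In particular, no cost bound of the form $C(\kappa)n^{O(1)}$ is possible in this model.

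*MSC:* 65H10; 65Y20; 68Q17.

*Keywords:* Singular nonlinear system; Rank defect; Deflation; Q-quadratic convergence; Ostrowski efficiency; Lower bound

## 1. Introduction

We study the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^{\mathrm T},\tag{1.1}$$

near an isolated zero $x^*$ at which

$$\operatorname{rank}F'(x^*)\ge n-r,\qquad \nabla f_i(x^*)\ne0,\quad i=1,\dots,n.\tag{1.2}$$

Several methods recover fast convergence at a singular zero without evaluating higher derivatives. Examples are the tensor method [5,17], the Shamanskii-type scheme of Kelley [11] and the endgame of Karapetyants, Kolmogorov and Zapata [10]. The superlinear convergence results for these methods assume rank defect one or a nondegeneracy condition.

Deflation handles any zero of finite multiplicity by appending derivatives of the equations until the zero is regular [4,7,8,9,14]. Lee, Li and Zhi [13] gave an economical method for zeros that need one deflation step. In general the appended systems grow exponentially with the number of steps. The constructions of Lecerf [12] and of Hauenstein, Mourrain and Szanto [8] instead have cost or size polynomial in the multiplicity.

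Ge, Xia and Liu [6] aimed to avoid this expense altogether. They modified the Brown–Brent method [2] and asserted Q-quadratic convergence under (1.2), using $O(n^2)$ component values per iteration. Their proof replaces an equation transformed about the current iterate by the same equation transformed about $x^*$, and the two differ at first order. For example, take $F=(x_1,x_1+x_2^2)^{\mathrm T}$, the iterate $(0,t)$ and the null vector $(0,1)$. The transformed function in [6, (2.6)] then has the value $-t+O(t^2)$ at $x^*$.

The question behind that paper remains: can a method converge quadratically at a singular zero at a cost polynomial in the rank defect, without forming high-order derivative tensors?

We show that the answer is no. Let $\kappa$ bound the number of steps of determinantal deflation, defined in Section 2. Fix $\kappa\ge3$ and let $r\to\infty$, with $n>r$. A method that uses values and Jacobians needs, in the worst case, at least a constant times

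$$r^{(\kappa-2)/4}/\log r$$

evaluations per doubling of the number of correct digits. Conversely, $n+O(r^{\kappa+1})$ function values suffice. Thus the exponent of the rank defect grows linearly with $\kappa$. We know of no published lower bound of this kind. The lower bounds are the new part of the paper; the upper bound is known deflation combined with divided differences.

The proof has two ingredients. The first is a family of systems in which one coordinate of $x^*$ is determined by a product of $\lfloor(\kappa-1)/2\rfloor$ Laplacians applied to an unknown function. The second is a way to make the zero isolated without revealing its position by a cheaper route.

Three of the tools are classical. Squaring a polynomial that vanishes at all nodes is the standard lower-bound argument for cubature [18], and is related to the partial derivative method [16]. Perturbing a function by a polynomial that vanishes at all earlier evaluation points is the device of Brent, Winograd and Wolfe [3]. The Gaussian conditioning argument comes from information-based complexity [19].

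Section 2 gives the algorithm. Section 3 proves its convergence and the lower bounds. Section 4 gives examples and states the limits of the results.

## 2. The discrete deflation algorithm

Let $T$ be a finite list of smooth functions vanishing at $x^*$, and let $\rho=\operatorname{rank}T'(x^*)$. Write $\mathcal DT$ for $T$ followed by all minors of $T'$ of order $\rho+1$. The *deflation length* of $T$ is the least $j$ for which $(\mathcal D^jT)'(x^*)$ has full column rank. This is the number of steps of determinantal deflation [9], or equivalently the number of nonzero entries in the Thom–Boardman symbol. It is finite at a zero of finite multiplicity [8,9].

We use three facts. The first is standard [1,15], and the other two follow directly from the definition.

**(D1)** The ideal generated by $\mathcal DT$ depends only on the ideal generated by $T$. The operation commutes with changes of coordinates.

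**(D2)** If $T=(y,G(z))$ in coordinates $(y,z)$, then $\mathcal DT$ and $(y,\mathcal DG)$ generate the same ideal. If $G'$ vanishes at the zero, then $\mathcal DG$ consists of $G$ and all its first partial derivatives.

**(D3)** The entries of $\mathcal D^jT$ are polynomials in the derivatives of $T$ of order at most $j$. Hence the ranks through step $j$ depend only on the derivatives of $T$ at $x^*$ of order at most $j+1$.

The *$\tau$-rank* of a matrix is the number of its singular values greater than $\tau$.

**Algorithm 2.1.** Let an integer $\kappa$, a tolerance $\tau>0$ and a starting point $x$ be given.

*Step 0:* If $F(x)=0$, stop. Otherwise set $\lambda=\|F(x)\|^2$.

*Step 1:* Form the forward-difference Jacobian $A$ with step $\lambda$, and let $n-r'$ be its $\tau$-rank. Choose a submatrix $A_1$ of order $n-r'$ whose determinant has largest modulus. Split $x=(y,z)$ and $F=(F_1,F_2)$ so that $A_1$ approximates $\partial_yF_1$.

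*Step 2:* For $z'\in\mathbb R^{r'}$ define

$$\varphi_0(z')=y,\qquad \varphi_{j+1}(z')=\varphi_j(z')-A_1^{-1}F_1(\varphi_j(z'),z'),$$

and put $\widetilde G(z')=F_2(\varphi_{\kappa+2}(z'),z')$.

*Step 3:* Interpolate $\widetilde G$ by a polynomial map $p$ of degree at most $\kappa+1$ at the points $z+\lambda\alpha$, where $\alpha\in\mathbb N^{r'}$ and $|\alpha|\le\kappa+1$.

*Step 4:* Starting from $p$, apply $\mathcal D$ at most $\kappa$ times, using the $\tau$-rank at $z$ in place of the rank. Stop when this rank is $r'$, and call the resulting list $T$.

*Step 5:* Set $z_+=z-T'(z)^\dagger T(z)$ and $x_+=(\varphi_1(z_+),z_+)$. Replace $x$ by $x_+$ and return to Step 0.

End of Algorithm 2.1.

**Remark.** If $r'=0$, Steps 3 and 4 are empty and the iteration is the discrete Newton method. If $r'\le r$, one iteration evaluates $F$ at most

$$N=n+2+(\kappa+3)\binom{r+\kappa+1}{\kappa+1}\tag{2.1}$$

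times.

## 3. Convergence analysis

Let $\mathcal F(n,r,\kappa)$ be the class of systems satisfying the following conditions.

*Basic assumptions:*

(A) $F$ is $C^\infty$ on $[-1,1]^n$ and has exactly one zero $x^*$ there, which is an interior point.

(B) Condition (1.2) holds.

(C) The deflation length of $F$ at $x^*$ is at most $\kappa$.

A *call of order $d$* returns $F$ and all its partial derivatives of order at most $d$ at one point of the cube. A *method* chooses each call point as an arbitrary function of its starting point and all earlier answers. A *randomized method* may also use random numbers independent of $F$, and its rules are assumed measurable. Iterates are counted among the call points, and a method that stops is regarded as repeating its last call.

For a run with call points $X_1,X_2,\dots$, put

$$\varepsilon_t=\min\{\tfrac13,\|X_1-x^*\|,\dots,\|X_t-x^*\|\},\qquad 
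\operatorname{eff}=\liminf_{t\to\infty}\frac{\log_2\log(1/\varepsilon_t)}{t}.$$

An iteration of R-order $p$ with $N$ calls per step has $\operatorname{eff}\ge(\log_2p)/N$. Thus $\operatorname{eff}$ is the logarithmic Ostrowski efficiency, and $1/\operatorname{eff}$ measures the number of calls per doubling of the correct digits.

### 3.1. Convergence of the algorithm

**Theorem 3.1.** *Let $F\in\mathcal F(n,r,\kappa)$, and let $\tau$ be sufficiently small. From every point sufficiently close to $x^*$, Algorithm 2.1 converges Q-quadratically to $x^*$, using at most $N$ calls of order zero per iteration.*

**Proof.** Put $\epsilon=\|x-x^*\|$. Then $\lambda=O(\epsilon^2)$ and $A=F'(x^*)+O(\epsilon)$. For small $\tau$, and then small $\epsilon$, Step 1 finds the true rank and a block that is nonsingular at $x^*$. There are finitely many possible blocks, so we may fix one.

Let $y=\varphi(z)$ solve $F_1=0$, and put $G(z)=F_2(\varphi(z),z)$. By (D1) and (D2), $G$ has deflation length at most $\kappa$.

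The integral mean value formula gives

$$\varphi_{j+1}-\varphi=B_j\,(\varphi_j-\varphi),$$

where the matrix function $B_j$ has bounded derivatives and $B_j(z)=O(\epsilon)$. Also $(\varphi_0-\varphi)(z)=O(\epsilon)$. Hence $\varphi_{\kappa+2}-\varphi$ is a product of $\kappa+3$ factors, each of size $O(\epsilon)$ at $z$. By the Leibniz rule, its derivatives at $z$ of order at most $\kappa+1$ are $O(\epsilon^2)$. The same is then true of $\widetilde G-G$. Interpolation adds an error $O(\lambda)$ to these derivatives, so it is also true of $p-G$.

Take $\tau$ below all nonzero singular values of the matrices $(\mathcal D^jG)'(z^*)$, $j\le\kappa$. By (D3) and induction on $j$, Step 4 finds all their ranks correctly when $\epsilon$ is small. Therefore $T(z)$ and $T'(z)$ are within $O(\epsilon^2)$ of the value and Jacobian at $z$ of a list that is regular at $z^*$. It follows that $z_+-z^*=O(\epsilon^2)$.

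Finally, $\varphi_1(z_+)-\varphi(z_+)=O(\epsilon^2)$, so $x_+-x^*=O(\epsilon^2)$. Induction over the iterations completes the proof. □

### 3.2. A family of systems

For the rest of Section 3, let $\kappa\ge3$, $2\kappa\le r<n$ and $d\ge0$. Define

$$k=\Big\lfloor\frac{\kappa-1}{2}\Big\rfloor,\qquad 
q=\Big\lfloor\sqrt{\frac{r-2}{k}}\Big\rfloor\ge2,\qquad 
\beta=\sum_{0\le j\le d/2}\binom kjq^j,\tag{3.1}$$

$$W=\lceil q^k/\beta\rceil-1,\qquad \nu=d+1,\qquad E=\nu W,\qquad K=8E^2.\tag{3.2}$$

We assume that $W\ge1$. For $d\le1$ we have $W=q^k-1$.

Let $w=(w_1,\dots,w_k)$, with $w_j\in\mathbb R^q$. Let $\mathcal V$ be the space of polynomials that are quadratic forms in each $w_j$ separately. Write $\Delta_j$ for the Laplacian in $w_j$, and put

$$m_0=1,\qquad m_j=\|w_1\|^2\cdots\|w_j\|^2,\qquad 
\Lambda=(2q)^{-k}\Delta_1\cdots\Delta_k.$$

Then $\Lambda$ is a linear functional on $\mathcal V$, and $\Lambda m_k=1$.

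**Lemma 3.1.** *Given at most $W$ values of $w$, there is a form $L$, linear in each $w_j$, with the following properties: $\Lambda(L^2)=1$; the coefficients of $L$ have modulus at most $q^{k/2}$; and all derivatives of $L^2$ of order at most $d$ vanish at the given points.*

**Proof.** The multilinear forms make up a space of dimension $q^k$. Requiring all derivatives of $L$ of order at most $\lfloor d/2\rfloor$ to vanish at one point imposes at most $\beta$ linear conditions. Since $W\beta<q^k$, some $L\ne0$ satisfies these conditions at all the points. Its square vanishes there to order at least $2\lfloor d/2\rfloor+2>d$.

If $L_\alpha$ are the coefficients of $L$, then $\Lambda(L^2)=q^{-k}\sum_\alpha L_\alpha^2$. Rescaling $L$ proves the lemma. □

Introduce scalar variables $s,v$ and symmetric $q\times q$ matrices $Y_1,\dots,Y_k$ of trace zero. Let $b_1,\dots,b_{r_0-2}$ list the coordinates of all the $w_j$ and $Y_j$. Then

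$$r_0=2+k(q^2+3q-2)/2\le2+kq^2\le r.$$

Complete these variables to $n$ coordinates by $u,u'_1,\dots,u'_{n-r_0-1}$.

For a smooth function $s\mapsto\psi(\cdot,s)\in\mathcal V$, put $\phi(s)=\Lambda\psi(\cdot,s)$ and

$$g_\psi=\sum_{j=1}^k m_{j-1}\,w_j^{\mathrm T}Y_jw_j+v\big(m_ks-\psi(w,s)\big).$$

Given also functions $h(s,u)$, $U(s,u)$, $\omega(s)$ and an integer $M$, define

$$F=\big(h,\ \ h+\omega+hU,\ \ h+g_\psi+v^M,\ \ h+b_1^M,\dots,h+b_{r_0-2}^M,\ \ u'\big).\tag{3.3}$$

**Lemma 3.2.** *Let $M\ge2k+3$, and suppose that on the cube*

$$|h-u|\le\tfrac12,\qquad \partial_uh>0,\qquad |U|\le\tfrac12,\qquad |\phi'|\le\tfrac12 .$$

*Suppose that $\phi(a)=a$ with $|a|\le\frac12$, and that $\omega$ vanishes only at $a$, to order at least $M$. Then $F\in\mathcal F(n,r,\kappa)$, and the $s$-coordinate of its zero is $a$. If the data are analytic, this zero has finite multiplicity.*

**Proof.** The components of $F$ generate the same ideal as

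$$h,\quad u',\quad \omega,\quad g_\psi+v^M,\quad b_1^M,\dots,b_{r_0-2}^M.$$

At a zero we have $s=a$ and $b=0$. Hence $g_\psi=0$ and $v=0$. The equation $h(a,u)=0$ has exactly one solution in $[-1,1]$, and it is interior. This proves (A). For analytic data the same argument applies in a complex neighbourhood of the zero, so the multiplicity is finite.

At the zero, each of the first $r_0+1$ gradients is a nonzero multiple of $\nabla h$. Thus (B) holds, with rank defect $r_0$.

By (D1)–(D3), it remains to show that $g_\psi$ has deflation length $2k+1$ in its $r_0$ variables. Split the quadratic form in $w_1$ into its trace-free part and its trace. Do the same with $w_2$ in the trace, and continue. This gives

$$\psi=\sum_{j=1}^k m_{j-1}\,w_j^{\mathrm T}B_jw_j+m_k\phi(s),$$

where $B_j$ is a symmetric matrix of trace zero depending on $s,w_{j+1},\dots,w_k$.

Use the local coordinates $\widetilde Y_j=Y_j-vB_j$ and $\widetilde s=s-\phi(s)$. Then $g_\psi=g_1$, where

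$$g_{k+1}=v\widetilde s,\qquad 
g_j=w_j^{\mathrm T}\big(\widetilde Y_j+g_{j+1}I\big)w_j\quad(1\le j\le k).$$

For $j\le k$, the function $g_j$ vanishes to order three. So $\mathcal D^2g_j$ generates the ideal of all derivatives of $g_j$ of order at most two. These derivatives are as follows.

- The second derivatives in $w_j$ give the entries of $\widetilde Y_j+g_{j+1}I$. Taking the trace separates $g_{j+1}$ from $\widetilde Y_j$.
- The mixed derivatives in $w_j$ and $\widetilde Y_j$ span all linear forms in $w_j$, because $q\ge2$.
- Every remaining derivative lies in the ideal generated by $w_j$.

Thus $\mathcal D^2g_j$ generates $(w_j,\widetilde Y_j,g_{j+1})$. By (D2), after $2k$ steps the ideal is generated by all the $w_j$ and $\widetilde Y_j$ together with $v\widetilde s$. One more step adds $v$ and $\widetilde s$. The deflation length is therefore $2k+1\le\kappa$. □

### 3.3. The lower bound for analytic systems

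The function $\omega$ isolates the zero, but it also carries information about $a$. The term $hU$ will hide this information at all nearby call points where $h$ is not extremely small.

**Lemma 3.3.** *There is $\delta_0\in(0,1)$ with the following property. For every deterministic method using calls of order $d$, and every starting point, there is an analytic $F\in\mathcal F(n,r,\kappa)$, with a zero of finite multiplicity, such that*

$$\varepsilon_{iW}\ge\tfrac12\delta_0^{K^i},\qquad i=1,2,\dots .$$

**Proof.** Take $M=(4E)^{W+1}+2k+3$ and $\omega=(s-a)^MP(s)$ in (3.3). We answer the calls in rounds of $W$. During the process we change the data $h,U,P,\psi,a$, but never an answer already given.

All data are real on real arguments and holomorphic on $|s|,|u|\le2$. Norms are supremum norms on this set, taken coefficientwise for $\psi$. Constants in $O(\cdot)$ depend only on $k,q,d$, and $\delta_0$ is chosen sufficiently small in terms of these constants.

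Start with $h=u$, $U=0$, $P=1$, $\psi=0$, $a=0$ and $\delta=\delta_0$. At the beginning of a round, put

$$\Pi(s)=\prod_j\Big(\frac{s-s_j}{3}\Big)^\nu,$$

where $s_j$ runs over the $s$-coordinates of all calls in earlier rounds. Then $\|\Pi\|\le1$. We maintain

$$\phi(a)=a,\qquad |\Pi(s)|\ge\delta\quad\text{for complex }s\text{ with }|s-a|\le\delta.\tag{3.4}$$

Each round will change the data by $O(\delta)$ and replace $\delta$ by $\delta^K$. The total change is thus $O(\delta_0)$. Consequently the inequalities of Lemma 3.2 hold throughout, $\|P-1\|\le\frac12$, and $h$ is 2-Lipschitz on the real square.

*Step 1: answering the calls.* Number the calls of the present round $t=1,\dots,W$, and write $\zeta_t=(s_t,u_t)$. Call $t$ is *inner* if

$$|s_t-a|\le\delta\Big(1-\frac{t}{2W}\Big).$$

Put $\eta_0=\delta^2$ and $\eta_t=\eta_{t-1}^{4E}$. Before answering an inner call, we arrange that $|h(\zeta_t)|\ge\eta_t$.

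If $\zeta_t$ is within $\eta_{t-1}/4$ of an earlier inner point of this round, this follows from the Lipschitz bound.

Otherwise $\zeta_t$ is at distance at least $\eta_{t-1}/4$ from every earlier point of the round. Indeed, its distance from an earlier point that is not inner is at least $\delta/(2W)$. Consider

$$Q(s,u)=\delta\,\Pi(s)\prod_{j<t}\big((s-s_j)^2+(u-u_j)^2\big)^\nu .$$

We have $\|Q\|=O(\delta)$ and

$$|Q(\zeta_t)|\ge\delta^2(\eta_{t-1}/4)^{2E}\ge2\eta_t.$$

Hence either $h$ or $h+Q$ has the required property. Replacing $h$ by $h+Q$ changes $F$ by multiples of $Q$, so it preserves all earlier answers.

At the end of the round, every inner call satisfies

$$|h(\zeta_t)|\ge\eta:=\delta^{2(4E)^W}.\tag{3.5}$$

*Step 2: moving the zero.* Put $\epsilon=\delta^{2E+3}$. Choose $a_+\in[a,a+\epsilon]$ at distance at least $\epsilon/(2W+2)$ from $s_1,\dots,s_W$. Apply Lemma 3.1 to the $w$-coordinates of the calls in this round, and set

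$$\psi_+=\psi+\frac{a_+-\phi(a_+)}{\Pi(a_+)}\,\Pi(s)L(w)^2 .$$

The change is $O(\epsilon/\delta)$, and the new function $\phi$ fixes $a_+$. The factor $\Pi$ preserves the answers from earlier rounds. The factor $L^2$ preserves those from this round.

*Step 3: moving the zero of $\omega$.* Put $\rho=\delta^2$. A call of this round is *near* if $|s_t-a|\le\rho$, and *far* otherwise. Every near call is inner. Define

$$\Pi_f=\Pi\prod_{t\ \mathrm{far}}(s-s_t)^\nu,\qquad 
\Pi_n=\prod_{t\ \mathrm{near}}(s-s_t)^\nu .$$

On the disc $|s-a|\le\rho/2$ we have $P/\Pi_f=O(\delta^{-2E-1})$. By Cauchy's estimate, its Taylor coefficient of order $l<M$ at $a_+$ is $O(\delta^{-2E-1}\rho^{-l})$.

Let $R=\sum_{j<M}R_j(s-a_+)^j$ be the Taylor polynomial at $a_+$ of $(s-a)^MP/\Pi_f$. Expanding $(s-a)^M$ about $a_+$ and using $\epsilon\le\rho$, we obtain

$$R_j=O(\delta^{-2E-1}\epsilon^{M-j}).\tag{3.6}$$

In particular, $\|R\|=O(\delta^2)$. The function

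$$P_+=\frac{(s-a)^MP-\Pi_fR}{(s-a_+)^M}$$

is holomorphic. Estimating on $|s|=2$ and applying the maximum principle gives $\|P_+-P\|=O(\delta^2)$.

This change may affect the near calls, so we compensate for it in $U$. Let $\widetilde R$ be the remainder of $R$ modulo $\Pi_n$. In the variable $(s-a_+)/\rho$, the roots of $\Pi_n$ have modulus at most 2. By (3.6), the coefficients of $R$ in this variable are $O(\delta^{-2E-1}\rho^M)$. The coefficients of $\widetilde R$ obey the same bound, and $\deg\widetilde R<E$. Thus

$$\|\widetilde R\|=O(\delta^{-2E-1}\rho^{M-E}).$$

Put

$$S(h)=\prod_{t\ \mathrm{near}}\Big(1-\frac{h}{h(\zeta_t)}\Big)^\nu,\qquad 
U_+=U+\Pi_f\widetilde R\,\frac{1-S(h)}{h}.$$

The last quotient is a polynomial in $h$. By (3.5) and the choice of $M$,

$$\|U_+-U\|=O\big(\delta^{-2E-1}\rho^{M-E}\eta^{-E}\big)=O(\delta).$$

With $\omega_+=(s-a_+)^MP_+$, the change in the second component of $F$ is

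$$(\omega_++hU_+)-(\omega+hU)=-\Pi_f\big((R-\widetilde R)+\widetilde R\,S(h)\big).$$

The factor $\Pi_f$ vanishes to order at least $\nu$ at all far calls and all calls of earlier rounds. Both $R-\widetilde R$ and $S(h)$ do so at all near calls. Every answer is therefore preserved.

*Step 4: the next round.* Put $\delta_+=\delta^K$. If $|s-a_+|\le\delta_+$, then $|s-a|\le\delta$ and $|s-s_t|\ge3\delta\epsilon$ for every call of this round. The new product $\Pi$ consequently has modulus at least

$$\delta(\delta\epsilon)^E=\delta^{2E^2+4E+1}\ge\delta_+.$$

This restores (3.4).

The data converge uniformly as the rounds continue. By Lemma 3.2, the limit is an analytic system in $\mathcal F(n,r,\kappa)$ with a zero of finite multiplicity. Derivatives converge on the cube, so the limit system gives all the recorded answers.

Let $a_i$ and $\delta_i=\delta_0^{K^i}$ be the values after $i$ rounds. By (3.4), the first $iW$ calls satisfy $|s_j-a_i|>\delta_i$. All later movements of $a$ total at most $2\delta_i^{2E+3}\le\delta_i/2$. This proves the lemma. □

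A local method need only work from sufficiently good starting points, and it may have tolerances that depend on $F$. The next statement allows for both.

**Theorem 3.2.** *Let a countable family of deterministic methods using calls of order $d$ be given, together with a countable set of starting points. There is one analytic system $F\in\mathcal F(n,r,\kappa)$, with a zero of finite multiplicity, on which each of these methods, from each of these points, has*

$$\operatorname{eff}\le\frac{\log_2K}{W}.\tag{3.7}$$

**Proof.** Merge the countably many runs into one run, in blocks. Each block continues one of the original runs, and each run receives infinitely many blocks. Make the $j$th block at least $j$ times as long as all previous blocks together. Apply Lemma 3.3 to the merged run.

Suppose that $T$ calls have been made at the end of block $j$. The run continued in that block has made $t\ge jT/(j+1)$ of them, and its error is at least $\frac12\delta_0^{K^{\lceil T/W\rceil}}$. Letting $j\to\infty$ along the blocks of that run gives (3.7). □

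In particular, one may take all rational starting points and all rational values of a method's tolerances.

### 3.4. The lower bound for randomized methods

We use the following property of Gaussian measures [19]. Suppose that finitely many linear observations of a standard Gaussian sequence are chosen adaptively. Conditional on the answers, a further linear functional, chosen on the basis of those answers, is normally distributed. Its standard deviation is its supremum over the vectors of $\ell^2$-norm at most one that all the observations annihilate.

**Theorem 3.3.** *There is a probability distribution on $\mathcal F(n,r,\kappa)$ such that every randomized method using calls of order $d$, from any starting point independent of $F$, satisfies (3.7) almost surely.*

**Proof.** In (3.3) take $h=u$, $U=0$ and $M=2k+3$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix a Euclidean norm on $\mathcal V$, and let

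$$\Gamma(w,\xi)=\sum_{j\ge0}2^{-j}\gamma_j(w)\xi^j,$$

where the $\gamma_j$ are independent standard Gaussian vectors in $\mathcal V$. Almost surely, $\chi\Gamma$ is a smooth $\mathcal V$-valued function of $\xi$.

*The distribution.* Choose numbers $\rho_i>0$ and integers $n_i\ge i$ successively, with $\rho_1$ sufficiently small. Writing $\sigma_i=\rho_i^{i+3}$, we require

$$\Pr\big(\|\chi\Gamma\|_{C^i}\le\rho_i^{-1}\big)\ge\tfrac12,\qquad 
K^{n_i/i}\ge\log(1/\sigma_i),\qquad 
\rho_{i+1}\le\tfrac18\sigma_i^{K^{n_i}}.$$

Let the $\Gamma_i$ be independent copies of $\Gamma$, with $\Gamma_i$ conditioned on the event in the first inequality. Starting from $a_1=0$, put

$$\xi_i=\frac{s-a_i}{\rho_i},\qquad \psi_i=\sigma_i\chi(\xi_i)\Gamma_i(w,\xi_i),\qquad 
\phi_i=\Lambda(\psi_1+\dots+\psi_i),$$

and let $a_{i+1}$ be the fixed point of $\phi_i$.

Since $\|\psi_i\|_{C^i}\le\rho_i^2$, each $\phi_i$ is $\frac12$-Lipschitz and $|a_{i+1}-a_i|\le\rho_i/8$. The intervals $J_i=[a_i-\rho_i,a_i+\rho_i]$ are therefore nested. They shrink to a point $a$ with $|a-a_i|\le\rho_i/4$. Define

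$$\psi=\sum_i\psi_i,\qquad \omega=\sum_i\sigma_i\big(1-\chi(\xi_i)\big).$$

Both functions are smooth, and $\phi(a)=a$. The function $\omega$ is positive away from $a$, and all its derivatives vanish at $a$. Lemma 3.2 gives $F\in\mathcal F(n,r,\kappa)$.

*One stage.* Fix $i$, the earlier $\Gamma_l$, the starting point and the random numbers of the method. Let $F^{(i)}$ be obtained from $F$ by replacing $\chi(\xi_l)$ by zero for all $l>i$. Then $F^{(i)}=F$ wherever $s\notin J_{i+1}$, and $F^{(i)}$ is affine in $\Gamma_i$.

Run the method on $F^{(i)}$ for $n_i$ rounds of $W$ calls. For the moment, let $\Gamma_i$ have its unconditioned Gaussian law. Put $\eta_0=\sigma_i$ and $\eta_m=\eta_{m-1}^K$. A call $t$ in round $m$ is *fresh* if

- $|s_t-a_i|\le\rho_i/2$, and
- $|s_t-s_j|\ge\eta_l/2$ for every call $j$ in every round $l<m$.

For a fresh call, apply Lemma 3.1 to the earlier calls of its own round. Consider the perturbation

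$$L(w)^2\prod_j\Big(\frac{\xi-\xi_i(s_j)}{3}\Big)^\nu$$

of $\Gamma_i$, where the product runs over the calls of earlier rounds with $s_j\in J_i$. This perturbation changes no previous answer.

Its $\ell^2$-norm in the coefficients $\gamma_j$ is $O(1)$. To see this, note that the norm $\sum_j2^j|c_j|$ on polynomials $\sum_jc_j\xi^j$ is submultiplicative, and each linear factor above has norm at most one.

The perturbation changes $s_t-\phi_i(s_t)$ by at least

$$\sigma_i\prod_{l=1}^{m-1}(\eta_l/6)^E\ge\eta_{m-1}^{4E+1}$$

in modulus. The Gaussian property and $K\ge4E+2$ therefore give, conditionally on the earlier answers,

$$\Pr\big(|s_t-\phi_i(s_t)|\le2\eta_m\big)=O(\eta_{m-1}).$$

Summing over the calls, the probability that this event occurs at some fresh call is $O(\sigma_i)$. Restoring the conditioning of $\Gamma_i$ multiplies the bound by at most two.

Suppose that the event occurs at no fresh call. We claim that every call in round $m$ satisfies

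$$|s_t-a_{i+1}|\ge\eta_m.\tag{3.8}$$

For a fresh call, this holds because $s-\phi_i(s)$ is 2-Lipschitz and vanishes at $a_{i+1}$. If $|s_t-a_i|>\rho_i/2$, it is immediate. In the remaining case, $s_t$ is within $\eta_l/2$ of a call in an earlier round $l$, and (3.8) follows by induction.

Since $\eta_{n_i}\ge8\rho_{i+1}$, none of these calls enters $J_{i+1}$. The runs on $F^{(i)}$ and $F$ thus agree for $n_iW$ calls, and

$$\varepsilon_{n_iW}\ge\tfrac12\sigma_i^{K^{n_i}}.$$

By the Borel–Cantelli lemma, this holds almost surely for all large $i$. The choice of $n_i$ now gives

$$\log_2\log(1/\varepsilon_{n_iW})\le(1+1/i)\,n_i\log_2K+O(1),$$

which proves (3.7). □

By Fubini's theorem, each randomized method therefore has a fixed system on which (3.7) holds almost surely from almost every starting point.

**Corollary 3.1.** *There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge3$, $C\kappa\le r<n$ and $d<\kappa/2$.*

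1. *For every $F\in\mathcal F(n,r,\kappa)$, Algorithm 2.1 with sufficiently small $\tau$ converges locally Q-quadratically with at most $n+(r/\kappa)^{2\kappa}$ function values per iteration.*
2. *The runs in Theorems 3.2 and 3.3 satisfy $\operatorname{eff}\le(r/\kappa)^{-c\kappa}$.*

**Proof.** Part 1 follows from Theorem 3.1, (2.1) and the inequality $\binom ab\le(ea/b)^b$.

For part 2, we have $d\le k$, so $\beta\le2^kq^{k/2}$. Also $k\ge\kappa/4$ and $q\ge\frac12\sqrt{r/\kappa}$. For $C\ge64$ this gives

$$W+1\ge\Big(\frac{r}{64\kappa}\Big)^{\kappa/16}.$$

When $C$ is large enough, it follows that $W\ge(r/\kappa)^{\kappa/20}\ge\kappa$ and $\log_2K\le\sqrt W$. Hence $c=1/40$ works. □

## 4. Examples

For calls that return $F$ and its Jacobian, (3.7) becomes

$$\frac1{\operatorname{eff}}\ge\frac{q^k-1}{5+2\log_2(q^k-1)}.\tag{4.1}$$

For fixed $\kappa$, this gives the bound $r^{(\kappa-2)/4}/\log r$ of the introduction, up to a constant factor. Table 1 lists some values of (4.1), rounded down. They are evaluations of the formula and hold for every $n>r$.

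Table 1. Lower bounds on the worst-case number of calls per doubling

| $\kappa$ | $r$ | $k$ | $q$ | Bound (4.1) |
|---|---|---|---|---|
| 9 | 1002 | 4 | 15 | $1.3\times10^{3}$ |
| 21 | 1002 | 10 | 10 | $1.3\times10^{8}$ |
| 41 | 2002 | 20 | 10 | $7.2\times10^{17}$ |

### 4.1. Comparison

(1) *Brown-type and tensor methods.* The evaluation of one component costs at most one call, so the lower bounds apply to componentwise methods. Take $k=\lceil3\log_2n\rceil$, $\kappa=2k+1$ and $r=4k+2$. Then (4.1) is at least a constant times $n^3/\log n$, although $r=O(\log n)$. Thus no repair of the algorithm in [6] can converge quadratically on all smooth systems satisfying (1.2) while keeping its evaluation cost, even when $r\ll n$. Supplying Hessians, or derivatives of any other fixed order, does not restore a polynomial bound with exponent independent of $\kappa$.

(2) *Deflation.* Corollary 3.1 shows that, in its range of parameters, the cost of forming the derivative tensors through order $\kappa+1$ is optimal up to a constant factor in the exponent. In the worst case, the growth in the cost of deflation is forced by the problem. The exact exponent is not determined here: for fixed $\kappa$ it lies between $(\kappa-2)/4$ and $\kappa+1$.

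(3) *Limits of the results.* Only evaluations are counted, and a method that can inspect a formula for $F$ is outside the model. The multiplicity of the analytic examples grows rapidly with $W$, so there is no conflict with the bounds of [8,12]. The examples for randomized methods have a flat component, and we have not proved the randomized bound for analytic systems. We also do not decide whether a cost polynomial in both $n$ and $\ell$ is possible for $C^\infty$ systems satisfying $\|F(x)\|\ge c\|x-x^*\|^\ell$.

## References

[1] J.M. Boardman, Singularities of differentiable maps, Publ. Math. IHÉS 33 (1967) 21–57.

[2] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, SIAM J. Numer. Anal. 10 (1973) 327–344.

[3] R.P. Brent, S. Winograd, P. Wolfe, Optimal iterative processes for root-finding, Numer. Math. 20 (1973) 327–341.

[4] B.H. Dayton, T.-Y. Li, Z. Zeng, Multiple zeros of nonlinear systems, Math. Comp. 80 (2011) 2143–2168.

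[5] D. Feng, P.D. Frank, R.B. Schnabel, Local convergence analysis of tensor methods for nonlinear equations, Math. Program. 62 (1993) 427–459.

[6] R.-D. Ge, Z.-Q. Xia, J.-G. Liu, A modified Brown algorithm for solving singular nonlinear systems with rank defects, J. Comput. Appl. Math. 181 (2005) 252–265.

[7] M. Giusti, J.-C. Yakoubsohn, Approximation numérique de racines isolées multiples de systèmes analytiques, arXiv:1809.05446.

[8] J.D. Hauenstein, B. Mourrain, A. Szanto, On deflation and multiplicity structure, J. Symbolic Comput. 83 (2017) 228–253.

[9] J.D. Hauenstein, C.W. Wampler, Isosingular sets and deflation, Found. Comput. Math. 13 (2013) 371–403.

[10] M. Karapetyants, V. Kolmogorov, J. Zapata, A superlinear arclength endgame for corank-one singular polynomial systems, arXiv:2607.06329.

[11] C.T. Kelley, A Shamanskiĭ-like acceleration scheme for nonlinear equations at singular roots, Math. Comp. 47 (1986) 609–623.

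[12] G. Lecerf, Quadratic Newton iteration for systems with multiplicity, Found. Comput. Math. 2 (2002) 247–293.

[13] K. Lee, N. Li, L. Zhi, Two-step Newton's method for deflation-one singular zeros of analytic systems, arXiv:2305.10803.

[14] A. Leykin, J. Verschelde, A. Zhao, Newton's method with deflation for isolated singularities of polynomial systems, Theoret. Comput. Sci. 359 (2006) 111–122.

[15] J.N. Mather, On Thom–Boardman singularities, in: M.M. Peixoto (Ed.), Dynamical Systems, Academic Press, New York, 1973, pp. 233–248.

[16] N. Nisan, A. Wigderson, Lower bounds on arithmetic circuits via partial derivatives, Comput. Complexity 6 (1997) 217–234.

[17] R.B. Schnabel, P.D. Frank, Tensor methods for nonlinear equations, SIAM J. Numer. Anal. 21 (1984) 815–843.

[18] A.H. Stroud, Approximate Calculation of Multiple Integrals, Prentice-Hall, Englewood Cliffs, 1971.

[19] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, Information-Based Complexity, Academic Press, New York, 1988.
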